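# A Short Proof of Exponential Convergence for Online Risk Monitoring with a Correctly Specified Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Hong, and Nelson (2019) classify portfolio risk by fitting a logistic regression to stored simulation output. They show that, for a correctly specified model with light-tailed predictors, the maximum likelihood and lasso estimators make errors of any fixed size with exponentially small probability. We give a three-step proof that uses concavity, a finite cover of a sphere, and Markov's inequality. It treats both estimators at once and needs no derivative, law of large numbers, or large-deviation theorem. It also removes the tail condition. We assume only independent and identically distributed (i.i.d.) data from the model, a fixed number of linearly independent predictors, and a penalty that tends to zero. The misclassification probability then decays exponentially at any given nonzero predictor vector whose exceedance probability differs from the classification threshold.

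**Keywords:** simulation analytics • logistic regression • lasso • classification • large deviations

## 1. Introduction

A risk manager often has to judge whether a portfolio is safe before a new simulation study could finish. Jiang et al. (2019), henceforth JHN, address this by reusing an earlier study. They regress the indicator of a large terminal loss on functions of the simulated risk factors and evaluate the fitted logistic model at the observed market state.

Their central guarantee is that the chance of a wrong judgment decays exponentially in the number of stored paths. It appears as their Theorems 1 and 2 for the maximum likelihood (ML) estimator and as their Theorems 4 and 5 for the lasso. According to their Remark 3, the proof rests on Proposition 4.32 of Bonnans and Shapiro (2000), which controls the distance between optimizers by the discrepancy between objective functions. The sample log-likelihood must then be close to its mean with exponentially high probability, and JHN assume that every predictor has a finite exponential moment.

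In this paper, we never compare the log-likelihood with its mean. We compare only likelihoods at different parameter values, through the square root of their ratio. Under the true model, the expectation of this quantity is an average of a two-term sum, each term of which lies in $[0,1]$. This boundedness replaces all of the tail estimates.

The proof is self-contained and gives the four theorems together. It keeps JHN's assumptions of a correct model and a vanishing penalty, weakens their condition on the Fisher information, and drops their moment condition. The last point has some practical relevance: their numerical examples use lognormal asset prices as predictors, and these have no exponential moments.

### 1.1. Literature Review

Three bodies of work bear on our proof. The first concerns estimators that optimize a convex criterion. Niemiro (1992, Theorem 3) obtains exponential convergence of unpenalized estimators when the subgradients have exponential moments. Hjort and Pollard (1993, Lemma 2) use convexity to reduce the location of an optimizer to the behavior of the criterion on a sphere. Our first step is this standard reduction. We omit the step that follows it in their method, namely the uniform approximation of the criterion.

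The second is the finite-sample analysis of logistic regression. Bach (2010), Kuchibhotla (2018), and Chardon et al. (2024) control the gradient at the true parameter and the Hessian near it. This gives finer information than we seek, under conditions on the predictors. Chardon et al. (2026) bound the likelihood ratio statistic for arbitrary predictors by summing over the labels. We also sum over labels, but for a single observation and in order to bound the estimation error.

The third is the classical theory of likelihood ratios, from which our main ideas come. Covering a compact set by neighborhoods and maximizing the likelihood over each is due to Wald (1949). Exponential bounds for ML estimators go back at least to Bahadur (1960). Square roots of likelihood ratios are central to Ibragimov and Has'minskii (1981) and to Wong and Shen (1995), whose general inequality for densities also needs no moment condition but requires an entropy calculation. The closest argument we know is that of Pinelis (2017, Section 6.1), who combines concavity with the square-root ratio for a scalar parameter and no penalty. In that case the sphere consists of two points.

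None of these ingredients is ours. Our contribution is to combine them into a direct proof of JHN's result, in which the binary response makes Wald's covering step valid with no integrability condition.

Section 2 sets up the problem, Section 3 states and discusses the results, and Section 4 concludes. Complete proofs are in the appendix.

## 2. Problem Statement

### 2.1. The Data and the Estimators

Fix a monitoring time. Stored path $i$ supplies a predictor vector $\mathbf X_i\in\mathbb R^d$ and a label $Y_i\in\{0,1\}$, which records whether the terminal loss reached a given level. The dimension $d$ is fixed, and $\|\cdot\|$ is the Euclidean norm. Let $\sigma(t)=1/(1+e^{-t})$, and define

$$
f_\beta(y\mid\mathbf x)=\sigma\big((2y-1)\beta^\top\mathbf x\big),\qquad
L_n(\beta)=\frac1n\sum_{i=1}^n\log f_\beta(Y_i\mid\mathbf X_i).
$$

Because $\log\sigma$ is concave, $L_n$ is a continuous concave function on $\mathbb R^d$.

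Given deterministic numbers $\lambda_n\ge0$, let $\hat\beta_n$ be any measurable maximizer of

$$
L_n(\beta)-\mu_n\|\beta\|_1,\qquad 0\le\mu_n\le\lambda_n. \tag{1}
$$

If no maximizer exists, $\hat\beta_n$ may be defined arbitrarily. The choice $\mu_n=0$ gives the ML estimator, and $\mu_n=\lambda_n$ gives JHN's lasso estimator. We also allow $\mu_n$ to depend on the data, as it does under cross-validation over $[0,\lambda_n]$.

### 2.2. Risk Estimation and Classification

Let $\beta_0$ be the true parameter, and let $\mathbf x_r$ be the predictor vector observed in the market. As in JHN, the analysis is conditional on $\mathbf x_r$, so we treat it as fixed. The true and estimated exceedance probabilities are

$$
p=\sigma(\beta_0^\top\mathbf x_r),\qquad \hat p_n=\sigma(\hat\beta_n^\top\mathbf x_r).
$$

For a threshold $\alpha\in(0,1)$, the true and estimated classifications are $I=\mathbf 1\{p\le\alpha\}$ and $\hat I_n=\mathbf 1\{\hat p_n\le\alpha\}$.

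JHN's Theorems 1 and 4 assert exponential decay of $\Pr\{\|\hat\beta_n-\beta_0\|>\delta\}$. Their Theorems 2 and 5 assert the same for $\Pr\{|\hat p_n-p|>\epsilon\}$ when $\mathbf x_r\neq\mathbf 0$, and for $\Pr\{\hat I_n\ne I\}$ when also $p\ne\alpha$.

We adopt two conventions in reading these statements. First, JHN write exponential decay as $\lim_n-n^{-1}\log\Pr\{\cdot\}\ge c>0$. We read this, as is customary for such bounds, as a lower limit, with $\log0=-\infty$. We do not claim that the sequence converges. Second, we take the hypothesis $\lambda_n\to0$ of their Theorem 4 to be in force in their Theorem 5, which cannot hold for arbitrary penalties.

## 3. Exponential Convergence Through Likelihood Ratios

### 3.1. Basic Idea of the Proof

If the estimator is far from $\beta_0$, concavity forces some point of a sphere around $\beta_0$ to fit the data almost as well as $\beta_0$ does. For a single point, this is exponentially unlikely, because the square root of the likelihood ratio is a product of independent factors with mean below one. By bounded convergence, the mean stays below one when each factor is maximized over a small ball. Finitely many such balls cover the sphere.

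### 3.2. Parameter Estimation

Two assumptions are needed.

**Assumption 1.** *The pairs $(\mathbf X_i,Y_i)$ are i.i.d. copies of $(\mathbf X,Y)$, and $\Pr\{Y=1\mid\mathbf X\}=\sigma(\beta_0^\top\mathbf X)$.*

**Assumption 2.** *For every nonzero $\mathbf v\in\mathbb R^d$, $\Pr\{\mathbf v^\top\mathbf X\ne0\}>0$.*

Assumption 1 is JHN's first assumption. Assumption 2 says that the predictors are linearly independent. It follows from JHN's second assumption, that the Fisher information matrix $J$ is positive definite, because

$$
\mathbf v^\top J\mathbf v=\mathrm E\big[\sigma'(\beta_0^\top\mathbf X)(\mathbf v^\top\mathbf X)^2\big].
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\delta>0$. There are an integer $N$ and a number $\rho\in(0,1)$, depending only on $\delta$ and the law of $(\mathbf X,Y)$, with the following property. For every $n\ge1$ and $\lambda_n\ge0$, outside an event of probability at most*

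$$
N\Big(\rho\,e^{\lambda_n\delta\sqrt d/2}\Big)^n, \tag{2}
$$

*the objective (1) has a maximizer and every maximizer is at distance less than $\delta$ from $\beta_0$. In particular, if $\lambda_n\to0$, then*

$$
\liminf_{n\to\infty}-\frac1n\log\Pr\big\{\|\hat\beta_n-\beta_0\|\ge\delta\big\}\ge-\log\rho>0. \tag{3}
$$

Theorem 1 contains JHN's Theorems 1 and 4. It also shows that the probability that the estimator fails to exist is exponentially small.

**Remark 1.** The shortest other route that we know goes through the gradient and the Hessian. After the same reduction to a sphere, it requires a Taylor expansion with a uniform lower bound on the curvature. It then needs exponential concentration of the gradient, exponential concentration of a weighted Gram matrix, and a perturbation bound for the smallest eigenvalue of that matrix. Our proof replaces these four items with a finite cover and Markov's inequality. The gradient step also depends on the tails of the predictors. When $\beta_0=\mathbf 0$, the gradient of one observation is $\pm\mathbf X/2$, so a lognormal predictor leaves no Chernoff bound available.

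**Remark 2.** Assumption 2 cannot be weakened. If $\mathbf v^\top\mathbf X=0$ almost surely for some $\mathbf v\ne\mathbf 0$, then $L_n$ is almost surely constant in the direction $\mathbf v$. Its set of maximizers is then empty or unbounded.

### 3.3. Online Risk Classification

The guarantees for risk monitoring follow from Theorem 1 because $\sigma$ is Lipschitz continuous.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\lambda_n\to0$ and $\mathbf x_r\ne\mathbf 0$. Then, for every $\epsilon>0$,*

$$
\liminf_{n\to\infty}-\frac1n\log\Pr\big\{|\hat p_n-p|\ge\epsilon\big\}>0. \tag{4}
$$

*If in addition $p\ne\alpha$, then*

$$
\liminf_{n\to\infty}-\frac1n\log\Pr\{\hat I_n\ne I\}>0. \tag{5}
$$

Theorem 2 contains JHN's Theorems 2 and 5. Provided that the logistic model is correct, it applies to heavy-tailed predictors without transforming them.

## 4. Conclusions and Future Research

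For a correctly specified logistic model with linearly independent predictors and a vanishing penalty, JHN's exponential guarantees follow from one elementary estimate, and their light-tail assumption is unnecessary. We have not tried to optimize $\rho$ or to track how $N$ grows with $d$. Correct specification is used in an essential way in Equation (7) below. Because a simulation metamodel is usually only approximate, it would be useful to know how much misspecification can be tolerated when the predictors are heavy-tailed.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Write $f_0=f_{\beta_0}$, $K=\{\beta:\|\beta-\beta_0\|=\delta\}$, and $a=\lambda_n\delta\sqrt d$. The exceptional event is

$$
A=\Big\{\max_{\beta\in K}L_n(\beta)\ge L_n(\beta_0)-a\Big\}. \tag{6}
$$

*Step 1: Outside $A$, the maximizers exist and lie inside the sphere.* Let $F$ denote the objective (1). For $\beta\in K$, we have $\mu_n(\|\beta_0\|_1-\|\beta\|_1)\le\lambda_n\|\beta-\beta_0\|_1\le a$. Hence, outside $A$, $F<F(\beta_0)$ on $K$.

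The set $\{\beta:F(\beta)\ge F(\beta_0)\}$ is closed and convex, contains $\beta_0$, and misses $K$. It is therefore a compact subset of the open ball bounded by $K$. So $F$ attains its maximum, and does so only in that ball.

*Step 2: A finite cover of the sphere.* For an open ball $U\subset\mathbb R^d$, define

$$
R_U(\mathbf x,y)=\sup_{\beta\in U}\sqrt{f_\beta(y\mid\mathbf x)/f_0(y\mid\mathbf x)}.
$$

This function is positive, and it is measurable because the supremum may be taken over rational points. By Assumption 1,

$$
\mathrm E\,R_U(\mathbf X,Y)=\mathrm E\sum_{y=0}^1\sqrt{f_0(y\mid\mathbf X)\,\sup_{\beta\in U}f_\beta(y\mid\mathbf X)}. \tag{7}
$$

The sum in (7) is at most $2$. Center $U$ at a point $\theta\in K$ and let its radius tend to zero. By continuity in $\beta$ and bounded convergence, (7) tends to

$$
\mathrm E\sum_{y=0}^1\sqrt{f_0(y\mid\mathbf X)f_\theta(y\mid\mathbf X)}
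\;<\;\mathrm E\sum_{y=0}^1\frac{f_0(y\mid\mathbf X)+f_\theta(y\mid\mathbf X)}2=1.
$$

This is the arithmetic–geometric mean inequality. It is strict because $\theta^\top\mathbf X\ne\beta_0^\top\mathbf X$ with positive probability, by Assumption 2.

Thus every point of $K$ is the center of an open ball $U$ with $\mathrm E\,R_U<1$. By compactness, finitely many of these balls, $U_1,\dots,U_N$, cover $K$. Set $\rho=\max_j\mathrm E\,R_{U_j}\in(0,1)$. The cover does not depend on $n$ or $\lambda_n$.

*Step 3: Markov's inequality.* On $A$, some $\beta\in K$ satisfies $L_n(\beta)-L_n(\beta_0)\ge-a$. This $\beta$ belongs to some $U_j$, and so

$$
\prod_{i=1}^nR_{U_j}(\mathbf X_i,Y_i)\ge e^{n[L_n(\beta)-L_n(\beta_0)]/2}\ge e^{-na/2}.
$$

The union bound, Markov's inequality, and independence give

$$
\Pr(A)\le\sum_{j=1}^Ne^{na/2}\big(\mathrm E\,R_{U_j}\big)^n\le N\big(\rho\,e^{a/2}\big)^n.
$$

This is the bound (2). Taking logarithms and using $\lambda_n\to0$ gives (3). ∎

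### A.2. Proof of Theorem 2

Since $0<\sigma'\le1/4$, we have $|\hat p_n-p|\le\|\mathbf x_r\|\,\|\hat\beta_n-\beta_0\|/4$. Hence (4) follows from (3) with $\delta=4\epsilon/\|\mathbf x_r\|$.

If $\hat I_n\ne I$, then $\alpha$ lies between $p$ and $\hat p_n$, so $|\hat p_n-p|\ge|p-\alpha|$. Hence (5) follows from (4) with $\epsilon=|p-\alpha|>0$. ∎
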